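\documentclass{autart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\te}{\tilde\theta}

\begin{document}

\begin{frontmatter}

\title{Exponential convergence and divergence of recursive least squares: a classification of affine forgetting laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which affine forgetting laws make recursive least squares converge exponentially for every persistently exciting regressor. With three or more parameters and any number of outputs, such a law consists of one scalar factor and a regularization term of fixed shape. Every law outside an explicit family of this kind diverges exponentially, on noise-free data, for some periodic persistently exciting regressor. In particular, vector-type forgetting and decoupled multiple forgetting can diverge as soon as two factors differ. For two parameters with distinct factors, exactly one discount of the cross term guarantees convergence.
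\end{abstract}

\end{frontmatter}

\section{Introduction}
The subject of this paper is the forgetting step of recursive least squares (RLS). With a single forgetting factor, persistence of excitation makes the estimation error decay exponentially. Johnstone et al.\ \cite{JJBA} proved this for one output. Br\"uggemann and Bitmead \cite{BB} proved it for several outputs and applied it to adaptive model predictive control \cite{BBmpc}. Since parameters seldom drift at the same speed, many algorithms give each parameter its own factor. Vector-type forgetting \cite{SF} scales the rows and columns of the information matrix. The multiple forgetting of Vahidi et al.\ \cite{VSP}, devised to estimate vehicle mass and road grade, retains only its diagonal. Fraccaroli et al.\ \cite{FPZ} multiply it entrywise by a kernel matrix. Other schemes add a constant matrix to prevent covariance windup \cite{LBer,SL}. With constant factors, each of these methods replaces the information matrix $R$ by an affine function $F(R)$.

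To our knowledge, it has not been decided whether persistence of excitation suffices when there are several factors. The general theorems of Parkum et al.\ \cite{PPH} and of Lai and Bernstein \cite{LB} give sufficient conditions. They require that forgetting never adds information, that is, $F(R)\le R$ along the trajectory. With several factors this can fail when $R$ is ill conditioned, and the theorems then do not apply. The closest negative result we know of is the non-convergence of Adam \cite{RKK}, which also exploits periodic data and an exponentially averaged diagonal scaling. That example relies on losses with conflicting minimizers, whereas here the true parameter fits all data exactly.

We show that, for three or more parameters, an affine law converges for all persistently exciting regressors if and only if
\begin{align}\label{eq:form}
F(R)=\lambda R+\big(b+\tr(CR)\big)Q,\qquad
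b\ge0,\quad C\ge0,\quad Q\ge0,\quad Q^{1/2}CQ^{1/2}\ge-2\lambda I.
\end{align}
The last inequality is automatic if $\lambda\ge0$. Every other affine law diverges exponentially along some periodic persistently exciting regressor. The laws \eqref{eq:form} may violate $F(R)\le R$, so sufficiency also needs a new argument. For two parameters there is one more family, which we settle except for the members that reverse the sign of the cross term. As a consequence, all constant-factor schemes listed above are decided. We also prove that the theorem of \cite{BB}, whose rate does not depend on the regressor, characterizes scalar forgetting. Finally, we find the order of the spread of factors that vector-type forgetting tolerates, and we extend the necessary condition to smooth nonlinear laws without windup.

\section{Main results}
Let the data be generated by
\begin{align*}
y_{k+1}=\psi_k^T\theta,
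\end{align*}
with output $y_k\in\R^n$, regressor $\psi_k\in\R^{m\times n}$ and unknown constant $\theta\in\R^m$, where $m\ge2$ and $n\ge1$. Matrix inequalities refer to symmetric matrices in the semidefinite order. A \emph{forgetting law} is a map $F$ of the positive definite $m\times m$ matrices into themselves. Given an output weight $T>0$ and $R_0>0$, the estimator is
\begin{align}
G_k&=F(R_k),\qquad H_k=\psi_kT^{-1}\psi_k^T,\qquad R_{k+1}=G_k+H_k,\label{eq:R}\\
\hat\theta_{k+1}&=\hat\theta_k+R_{k+1}^{-1}\psi_kT^{-1}\big(y_{k+1}-\psi_k^T\hat\theta_k\big).\nonumber
\end{align}
The choice $F(R)=\lambda R$ gives the algorithm of \cite{BB}, with $R_k=P_{k-1}^{-1}$. The error $\te_k=\theta-\hat\theta_k$ obeys
\begin{align}\label{eq:err}
\te_{k+1}=R_{k+1}^{-1}G_k\te_k.
\end{align}

\begin{defn}
The sequence $\{\psi_k\}$ is persistently exciting (PE) if there are an integer $S$ and constants $\alpha,\beta>0$ such that
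$\alpha I\le\sum_{i=j}^{j+S}\psi_i\psi_i^T\le\beta I$ for all $j\ge0$.
\end{defn}

\begin{defn}
A forgetting law is \emph{convergent} if, for every PE sequence and every $R_0>0$, there are $\gamma>0$ and $\rho\in(0,1)$ such that $|\te_k|^2\le\gamma\rho^k|\te_0|^2$ for all $k$ and $\te_0$. It is \emph{divergent} if there is a periodic PE sequence such that, for every $R_0>0$, all $\te_0$ outside a proper subspace satisfy $\liminf_k|\te_k|^{1/k}>1$.
\end{defn}

\begin{defn}
A forgetting law is \emph{affine} if $F(R)=L(R)+B$, where $L$ is a linear operator on the symmetric matrices with spectral radius less than one.
\end{defn}

These notions are unaffected by a change of coordinates $\theta'=U\theta$, $\psi_k=U^T\psi_k'$, $R=U^TR'U$. Until Theorem \ref{thm:nonlinear}, $F$ is affine. Scaling $R$ to zero and to infinity shows that $B\ge0$ and that $L$ preserves positive semidefiniteness. So does its adjoint $L^*$ for the trace inner product. The fixed point of the affine map $F$ is
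\begin{align*}
\bar R=\sum_{j\ge0}L^j(B)\ge0.
\end{align*}

All counterexamples use regressors $\psi_k=x_kt^T$, where $x_k\in\R^m$ and $t^TT^{-1}t=1$, so that $H_k=x_kx_k^T$. A \emph{period} is a matrix $X=[x_0,\dots,x_{N-1}]$, whose columns are repeated periodically. It gives \eqref{eq:R} the periodic solution
\begin{align}\label{eq:periodic}
G_k^X=\bar R+\sum_{j\ge1}L^j(x_{k-j}x_{k-j}^T),
\end{align}
and $G_k-G_k^X\to0$ for every $R_0$. Call $X$ \emph{regular} if $G_k^X>0$ for one, and hence every, $k$. Regular periods of length $N$ form an open set. On this set the gains and the monodromy matrix
\begin{align*}
K_k=\frac{(G_k^X)^{-1}x_k}{1+x_k^T(G_k^X)^{-1}x_k},\qquad
\Phi(X)=(I-K_{N-1}x_{N-1}^T)\cdots(I-K_0x_0^T)
\end{align*}
depend smoothly on $X$ and continuously on $F$. Call a regular period \emph{unstable} if it has rank $m$ and $\Phi(X)$ has spectral radius greater than one. The rank requirement can always be met by repeating the period until $N\ge m$ and perturbing it slightly.

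The first lemma contains the mechanism of divergence. If the regressors are orthogonal to the error, tilting one of them moves the error along the corresponding gain, in either direction. If the gains span $\R^m$, such moves can be combined to push the error outward.

\begin{lem}\label{lem:unstable}
(i) If an unstable period exists, then $F$ is divergent.

(ii) If a regular period has rank less than $m$ and its gains span $\R^m$, then an unstable period exists.
\end{lem}
\begin{pf}
(i) The sequence is PE with $S=N-1$. Choose $\varrho>1$ below the spectral radius of $\Phi=\Phi(X)$ and different from the moduli of its eigenvalues. There is a symmetric $Y$ with a positive eigenvalue such that $\varrho^{-2}\Phi^TY\Phi-Y>0$: take a positive definite Lyapunov form on the unstable subspace of $\Phi/\varrho$ and a negative definite one on its stable subspace.

For any $R_0$, the transition matrix of \eqref{eq:err} over the $j$th period tends to $\Phi$. Hence $\xi_j=\varrho^{-j}\te_{jN}$ satisfies, for some $c>0$ and $j_0$,
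\begin{align*}
\xi_{j+1}^TY\xi_{j+1}\ge\xi_j^TY\xi_j+c|\xi_j|^2,\qquad j\ge j_0.
\end{align*}
The initial errors with $\sum_j|\xi_j|^2<\infty$ form a subspace. It is proper, because \eqref{eq:err} is invertible and so some $\te_0$ gives $\xi_{j_0}^TY\xi_{j_0}>0$. Outside this subspace $|\xi_j|\to\infty$. The one-step matrices in \eqref{eq:err} are bounded, so the exponential lower bound extends to all $k$.

(ii) Take a unit vector $e$ with $X^Te=0$. For small $s\in\R^N$ the period $X+es^T$ is regular, and its $k$th column has inner product $s_k$ with $e$. Writing $A_k=I-K_kx_k^T$ for this period and telescoping,
\begin{align*}
\Phi(X+es^T)\,e=e-\sum_{k=0}^{N-1}s_k\,A_{N-1}\cdots A_{k+1}K_k.
\end{align*}
The vector $A_{N-1}\cdots A_{k+1}K_k$ equals $K_k$ plus a combination of $K_{k+1},\dots,K_{N-1}$. At $s=0$ these vectors therefore span $\R^m$. Thus $s\mapsto\Phi(X+es^T)e$ has a surjective derivative at $s=0$, and its image contains a neighborhood of $e$. In particular, $\Phi(X+es^T)e=(1+\varepsilon)e$ for some small $s$ and some $\varepsilon>0$.\hfill$\blacksquare$
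\end{pf}

The absence of unstable periods is therefore a strong algebraic constraint. We call vectors \emph{collinear} if they span a space of dimension at most one.

\begin{lem}\label{lem:collinear}
Let $e\ne0$.

(i) Either there is a regular period with $X^Te=0$, or $\bar Re=0$ and $L^*(ee^T)$ is a multiple of $ee^T$.

(ii) If no unstable period exists, then
\begin{align}\label{eq:key}
\text{the vectors }\ \bar Re\ \text{ and }\ L^j(xx^T)\,e\quad(j\ge1,\ x\perp e)\ \text{ are collinear.}
\end{align}
\end{lem}
\begin{pf}
For a word $w=(w_1,\dots,w_p)$ of vectors orthogonal to $e$, put
\begin{align*}
G(w)=\bar R+\sum_{j=1}^pL^j(w_jw_j^T).
\end{align*}
This is the matrix $G_p$ reached from $\bar R$ by applying $w_p,\dots,w_1$ in this order.

Suppose first that every $G(w)$ is singular. Choose a word, of length $p$ say, for which the kernel has least dimension, and let $v\ne0$ lie in this kernel. Lengthening the word adds semidefinite terms and, by minimality, leaves the kernel unchanged. Hence $\bar Rv=0$, and $v^TL^j(xx^T)v=0$ for all $j>p$ and $x\perp e$. For $j>p$ the matrix $Y_j=L^{*j}(vv^T)\ge0$ is thus a multiple of $ee^T$. It is nonzero, since
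\begin{align*}
\tr Y_j=v^T\big(\bar R+L^j(I)\big)v=v^TF^j(\bar R+I)v>0.
\end{align*}
Now $Y_{j+1}=L^*(Y_j)$ shows that $L^*(ee^T)$ is a multiple of $ee^T$. Also $\tr(Y_j\bar R)=v^TL^j(\bar R)v\le v^T\bar Rv=0$, so $\bar Re=0$. It follows that $e^TL^j(xx^T)e=0$ for all $j$ and $x\perp e$. All vectors in \eqref{eq:key} vanish, and both claims hold.

Suppose now that some $G(w)$ is positive definite. Then $[w_p,\dots,w_1]$ is regular by \eqref{eq:periodic}, which proves (i). For (ii), consider all vectors $G(w)^{-1}x$ with $G(w)>0$ and $x\perp e$. Assume that $m$ of them, given by pairs $(w^i,x^i)$, are linearly independent. Form a period from $m$ blocks, the $i$th consisting of $M$ zeros, the reversed word $w^i$, and $x^i$. This period is regular and orthogonal to $e$. As $M\to\infty$, the matrix \eqref{eq:periodic} at the position of $x^i$ tends to $G(w^i)$. For large $M$ the gains span $\R^m$, and Lemma \ref{lem:unstable}(ii) gives a contradiction.

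Hence all vectors $G(w)^{-1}x$ are orthogonal to some $q\ne0$. This means that $G(w)^{-1}q$ is a multiple of $e$, so $G(w)e\in\R q$ whenever $G(w)>0$. Among words of any sufficiently large fixed length, those with $G(w)>0$ are dense, as $\det G(w)$ is a nonzero polynomial. Thus $G(w)e\in\R q$ for all words. Words with at most one nonzero letter give \eqref{eq:key}.\hfill$\blacksquare$
\end{pf}

To solve \eqref{eq:key} we use a consequence of unique factorization:
\begin{quote}
(U) If a vector of polynomials is everywhere collinear with a vector $\pi$ of polynomials that have no common factor, then it is a polynomial multiple of $\pi$.
\end{quote}
Indeed, the ratio is a rational function whose reduced denominator divides every entry of $\pi$.

\begin{lem}\label{lem:algebra}
Let $L$ be any linear operator on the symmetric matrices and $\bar R$ any symmetric matrix. If \eqref{eq:key} holds for every $e\ne0$, then there are $\lambda\in\R$ and symmetric $C,Q$ such that
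\begin{align*}
L(R)=\lambda R+\tr(CR)\,Q,\qquad \bar R\in\R Q.
\end{align*}
\end{lem}
\begin{pf}
We first show that $L-\lambda\,\id$ has rank at most one for some real $\lambda$.

Let $m=2$ and $x\perp e$, $x\ne0$. The kernel of $R\mapsto Re$ is spanned by $xx^T$. By \eqref{eq:key}, every $xx^T$ therefore lies in an $L$-invariant subspace of dimension at most two. Such a subspace contains at most two of the lines $\R xx^T$, so $L$ has infinitely many invariant subspaces. Hence $L$ is not cyclic, and it has an eigenvalue $\lambda$ of geometric multiplicity at least two. As $L$ acts on a space of dimension three, $\lambda$ is real and the claim follows.

Let $m\ge3$ and write $A(x)=L(xx^T)$. We seek a symmetric $Q$ with
\begin{align}\label{eq:span}
A(x)\in\operatorname{span}\{xx^T,Q\}\quad\text{for a dense set of }x.
\end{align}
If $A(x)e=0$ whenever $x\perp e$, take $Q=0$. Otherwise fix $x_0\perp e_0$ with $A(x_0)e_0\ne0$ and a skew-symmetric $\Omega$ with $\Omega e_0=x_0$. Divide the nonzero polynomial vector $A(\Omega e)e$ by the greatest common divisor of its entries. The result $\pi(e)$ is homogeneous of some degree $d$. Since $\Omega e\perp e$, \eqref{eq:key} and continuity show that $A(x)e$ and $\pi(e)$ are collinear whenever $x\perp e$.

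The common complex zeros of the entries of $\pi$ form a cone of dimension at most $m-2$. For $x$ outside finitely many proper subspaces, the complexified hyperplane $x^\perp$ contains no positive-dimensional component of this cone. Call such $x$ generic. The zeros within that hyperplane then have dimension at most $m-3$, so the entries of $\pi$ have no common factor on $x^\perp$. By (U),
\begin{align*}
A(x)e=f_x(e)\,\pi(e),\qquad e\in x^\perp,
\end{align*}
with a polynomial $f_x$. For $x$ near $x_0$ the left side is a nonzero linear map, so $d\le1$.

If $d=1$, write $\pi(e)=Qe$. Then $f_x$ is a constant $c(x)$, which is nonzero for generic $x$ near $x_0$. The symmetry of $A(x)$ and continuity give $e^TQe'=e'^TQe$ for all $e,e'\perp x$ and all $x$ near $x_0$. As $m\ge3$, these pairs $(e,e')$ include an open set, so $Q=Q^T$. If $d=0$, put $Q=\pi\pi^T$. Symmetry gives $f_x(e)\pi^Te'=f_x(e')\pi^Te$ on $x^\perp$, whence $f_x(e)=c(x)\pi^Te$ unless $x\in\R\pi$. In both cases the symmetric matrix $A(x)-c(x)Q$ vanishes on $x^\perp$. It is thus a multiple of $xx^T$, which proves \eqref{eq:span}.

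Let $Y_1,\dots,Y_r$ be a basis of the symmetric matrices with $\tr(YQ)=0$. By \eqref{eq:span}, the vectors $(\tr(Y_iA(x)))_i$ and $(x^TY_ix)_i$ are collinear for all $x$. The entries of the second have no common factor, since $r\ge m(m+1)/2-1>m$, while quadratic forms with a common factor span at most $m$ dimensions. By (U) and equality of degrees, the first vector is a constant $\lambda$ times the second. Thus $L(xx^T)-\lambda xx^T\in\R Q$ for all $x$, and the claim follows by linearity.

For every $m\ge2$ we now have $L(R)=\lambda R+\tr(CR)Q$. If $L=\lambda\,\id$, choose $C=0$ and $Q=\bar R$. Otherwise $C,Q\ne0$, and there is a ball of vectors $e$ that satisfy $e^TQe\ne0$ and are each orthogonal to some $x$ with $x^TCx\ne0$. There $L(xx^T)e=(x^TCx)Qe$, so $\bar Re$ and $Qe$ are collinear. The quotient $e^T\bar Re/e^TQe$ then has zero gradient on the ball, and hence $\bar R\in\R Q$.\hfill$\blacksquare$
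\end{pf}

Call an affine law \emph{exceptional} if $m=2$ and, in suitable coordinates,
\begin{align*}
F(R)=\begin{bmatrix}\lambda R_{11}&\eta R_{12}\\ \eta R_{12}&\lambda R_{22}\end{bmatrix},\qquad-\lambda\le\eta<\lambda.
\end{align*}
We can now state the classification. It holds for every $n$ and every $T>0$.

\begin{thm}\label{thm:main}
Let $F$ be an affine forgetting law.

(a) If $F$ has the form \eqref{eq:form}, or is exceptional with $\eta\ge0$, then it is convergent.

(b) If $F$ is neither of the form \eqref{eq:form} nor exceptional, then it has an unstable period and is divergent.

(c) $F$ is convergent with one rate $\rho$ for all PE sequences and all $R_0$ if and only if $F(R)=\lambda R$.

In particular, for $m\ge3$ the laws \eqref{eq:form} are convergent and all other affine laws are divergent.
\end{thm}
\begin{pf}
Parts I and II prove (a), Parts III and IV prove (b), and Part V proves (c). We write $\ell(R)=b+\tr(CR)$, $\ell_k=\ell(R_k)$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$.

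\textit{Part I: convergence for $\lambda\ge0$.}
We begin with facts common to all laws in (a). The matrices $R_k$ and $G_k$ are bounded, because $H_k$ is bounded and $L$ is stable. They are also uniformly positive definite. If $\lambda\ne0$, this follows from PE and an inequality $F(R)\ge cR$ with $c>0$. For \eqref{eq:form} one may take $c=|\lambda|$, since $\ell(R)Q\ge2|\lambda|R$ when $\lambda<0$. For an exceptional law with $\eta\ge0$ one may take $c=\lambda/2$, since $R\le2\diag(R_{11},R_{22})$. If $\lambda=0$, then $G_k=\ell_kQ$ with $Q>0$, and
\begin{align*}
\ell_{k+1}=b+\tr(CQ)\ell_k+\tr(CH_k).
\end{align*}
Here $b>0$ or $C\ne0$, so PE keeps $\ell_k$ away from zero.

Put $\Delta_k=\te_{k+1}-\te_k$. Then \eqref{eq:err} reads
\begin{align}\label{eq:step}
G_k\Delta_k=-H_k\te_{k+1},
\end{align}
and expanding $\te_k=\te_{k+1}-\Delta_k$ gives
\begin{align}\label{eq:energy}
\te_{k+1}^TR_{k+1}\te_{k+1}=\te_k^TG_k\te_k-\Delta_k^TG_k\Delta_k-\te_{k+1}^TH_k\te_{k+1}.
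\end{align}
It suffices to find $V_k$, bounded above and below by fixed positive multiples of $|\te_k|^2$, and $c>0$ such that
\begin{align}\label{eq:decrease}
V_{k+1}\le V_k-c|\Delta_k|^2,\qquad k\ge1.
\end{align}
Indeed, by \eqref{eq:step},
\begin{align*}
\Big(\sum_{k=j}^{j+S}H_k\Big)\te_j=-\sum_{k=j}^{j+S}\big(G_k\Delta_k+H_k(\Delta_j+\dots+\Delta_k)\big).
\end{align*}
By PE, $|\te_j|^2$ is then at most a constant times $\sum_{k=j}^{j+S}|\Delta_k|^2$. So \eqref{eq:decrease} makes $V_k$ contract by a fixed factor every $S+1$ steps.

For \eqref{eq:form} with $\lambda\ge0$ we may assume $Q\ne0$, and we define
\begin{align*}
\sigma(R)=\max\{s:\ sQ\le R\}.
\end{align*}
For an exceptional law with $\eta\ge0$ we define instead
\begin{align*}
\sigma(R)=\max\{s:\ \pm sJ\le R\}=\sqrt{R_{11}R_{22}}-|R_{12}|,\qquad \ell(R)=(\lambda-\eta)|R_{12}|,
\end{align*}
so that $F(R)=\lambda R\pm\ell(R)J$. In both cases $\sigma$ is positive and nondecreasing, and $\sigma(F(R))=\lambda\sigma(R)+\ell(R)$. Therefore
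\begin{align*}
F(R)\le\Big(\lambda+\frac{\ell(R)}{\sigma(R)}\Big)R=\frac{\sigma(F(R))}{\sigma(R)}\,R.
\end{align*}
We normalize the Lyapunov function of \cite{BB,JJBA} accordingly and set $V_k=\te_k^TR_k\te_k/\sigma(R_k)$. By \eqref{eq:energy} and $\sigma(R_{k+1})\ge\sigma(G_k)$,
\begin{align*}
V_{k+1}\le\frac{\te_k^TG_k\te_k-\Delta_k^TG_k\Delta_k}{\sigma(G_k)}\le V_k-\frac{\Delta_k^TG_k\Delta_k}{\sigma(G_k)},
\end{align*}
which gives \eqref{eq:decrease}.

\textit{Part II: convergence for $\lambda=-\mu<0$.}
Here $Q>0$, and we choose coordinates with $Q=I$. Then $G_k=\ell_kI-\mu R_k$ and $\ell_k\ge2\mu\tr R_k$. Hence
\begin{align}\label{eq:Gbounds}
G_k\ge\tfrac12\ell_kI,\qquad \tr G_k\ge\tfrac32\ell_k.
\end{align}
Let $\sigma_0$ be the least eigenvalue of $R_0$ and $\sigma_{k+1}=\ell_k-\mu\sigma_k$. By induction,
\begin{align}\label{eq:sigma}
R_k\ge\tfrac12\sigma_kI>0,\qquad\tfrac12\ell_k\le\sigma_{k+1}\le\ell_k.
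\end{align}
Indeed, the first bound gives $\ell_k\ge2\mu\sigma_k$ and hence the second, and then $R_{k+1}\ge G_k\ge\frac12\sigma_{k+1}I$. Put
\begin{align*}
r_k=\frac{\mu\sigma_k}{\sigma_{k+1}},\quad
\bar G_k=\frac{G_k}{\sigma_{k+1}},\quad
\bar H_k=\frac{H_k}{\sigma_{k+1}},\quad
z_k=(\bar G_k-I)\te_k,\quad
h_k=\te_{k+1}^T\bar H_k\te_{k+1}.
\end{align*}
By \eqref{eq:sigma} and Part I, $r_k$ is bounded away from zero and $\bar G_k$ is bounded. So
\begin{align*}
V_k=|\te_k|^2+|z_k|^2/r_k
\end{align*}
lies between two fixed positive multiples of $|\te_k|^2$.

Since $m\ge2$, we have $(\tr R_k)I-R_k\ge\frac12\sigma_kI$. Therefore
\begin{align}\label{eq:Gbar}
2\bar G_k-I=\frac{\ell_kI-2\mu R_k+\mu\sigma_kI}{\sigma_{k+1}}\ge2r_kI.
\end{align}
Moreover, by \eqref{eq:Gbounds} and \eqref{eq:sigma},
\begin{align*}
\frac1{r_{k+1}}=\frac{\ell_{k+1}}{\mu\sigma_{k+1}}-1\ge2\tr(\bar G_k+\bar H_k)-1\ge2+2\tr\bar H_k.
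\end{align*}
In particular $r_k\le\frac12$ for $k\ge1$. By \eqref{eq:step}, $|\bar G_k\Delta_k|^2\le h_k\tr\bar H_k\le h_k/(2r_{k+1})$. Together with \eqref{eq:Gbar} this gives
\begin{align}\label{eq:h}
2h_k\ge r_{k+1}(1+4r_k)|\Delta_k|^2.
\end{align}
Next, \eqref{eq:step} gives $h_k=-(\te_k+z_k)^T\Delta_k-\Delta_k^T\bar G_k\Delta_k$. Also $G_{k+1}-\sigma_{k+2}I=-\mu(R_{k+1}-\sigma_{k+1}I)$ and $R_{k+1}\te_{k+1}=G_k\te_k$. These relations yield
\begin{align*}
|\te_k|^2-|\te_{k+1}|^2&=2h_k+2z_k^T\Delta_k+\Delta_k^T(2\bar G_k-I)\Delta_k,\\
z_{k+1}&=-r_{k+1}(z_k-\Delta_k).
\end{align*}
Let $k\ge1$, $r=r_k$ and $r'=r_{k+1}$, so that $1/r-r'\ge3/(4r)$. Using \eqref{eq:Gbar} and \eqref{eq:h}, and then minimizing over $z_k$,
\begin{align*}
V_k-V_{k+1}&\ge(1/r-r')|z_k|^2+2(1+r')z_k^T\Delta_k+r(2+4r')|\Delta_k|^2\\
&\ge r\big(2+4r'-\tfrac43(1+r')^2\big)|\Delta_k|^2\ \ge\ \tfrac23r|\Delta_k|^2.
\end{align*}
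This is \eqref{eq:decrease}, and (a) is proved.

\textit{Part III: the form of a law without unstable periods.}
Assume that no unstable period exists. By Lemmas \ref{lem:collinear} and \ref{lem:algebra}, $L(R)=\lambda R+\tr(CR)Q$ and $B=\bar R-L(\bar R)=bQ$ for some real $b$. If $C=0$ or $Q=0$, then $F(R)=\lambda R+B$ with $\lambda\ge0$, which has the form \eqref{eq:form}. Let $C,Q\ne0$. Since $L(xx^T)\ge0$,
\begin{align}\label{eq:sign}
(x^TCx)(e^TQe)\ge0\quad\text{whenever }x\perp e.
\end{align}

Suppose that $Q$ is indefinite, so that $b=0$. If $m\ge3$, there is a nonempty open set of $x$ for which $Q$ is indefinite on $x^\perp$. There $x^TCx=0$, which contradicts $C\ne0$. If $m=2$, choose coordinates with $Q=J$. Then \eqref{eq:sign} says that $\xi_1\xi_2\,x^TCx\le0$ for all $x=(\xi_1,\xi_2)^T$. Hence $x^TCx=-c\xi_1\xi_2$ with $c>0$. So $F$ is exceptional with $\eta=\lambda-c$, the bound $\eta\ge-\lambda$ following from $L(xx^T)\ge0$.

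Suppose that $Q$ is semidefinite. After changing the signs of $Q$, $C$ and $b$ if necessary, $Q\ge0$ and $b\ge0$. For all $x$ outside a line, $Q$ does not vanish on $x^\perp$, so \eqref{eq:sign} gives $C\ge0$. Only the last inequality of \eqref{eq:form} remains to be shown, and only for $\lambda=-\mu<0$.

\textit{Part IV: the threshold for $\lambda<0$.}
Now $L(xx^T)\ge0$ forces $Q>0$. In coordinates with $Q=I$ it gives $C\ge\mu I$. Also $\bar R\in\R I$ and $L(I)=\nu I$, where $\nu=\tr C-\mu\in(0,1)$. Assume that $C\ge2\mu I$ fails. We construct an unstable period.

For a unit vector $x$ write $c_x=x^TCx$ and $t_x=\mu/c_x\le1$, so that $L(xx^T)=c_x(I-t_xxx^T)$. Choose orthonormal $u,e$ with $t_u>\frac12$, and put
\begin{align*}
v=u\cos\phi-e\sin\phi,\qquad e'=e\cos\phi+u\sin\phi
\end{align*}
for a small $\phi>0$. Consider the period of length $N$
\begin{align*}
X=[\,\Gamma u,\ \Gamma^2v,\ \Gamma^3u,\ \Gamma^3\sqrt\mu\,u,\ 0,\dots,0\,],\qquad\Gamma\to\infty.
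\end{align*}
By \eqref{eq:periodic}, $G_0^X=\bar R+\sum_{i\ge1}L^{iN-3}(Z)$, where
\begin{align*}
Z=\Gamma^2L^3(uu^T)+\Gamma^4L^2(vv^T)+\Gamma^6c_uI=\Gamma^6c_u\big(I+O(\Gamma^{-2})\big).
\end{align*}
As $L$ preserves order and $L(I)=\nu I$, we get $G_0^X=g\,(I+O(\Gamma^{-2}))$ with a scalar $g>0$, uniformly in $N$. So $X$ is regular. Let $N$ grow with $\Gamma$ so fast that $g$ stays bounded. Then
\begin{align*}
\Gamma^{-2}G_1^X\to L(uu^T),\qquad\Gamma^{-4}G_2^X\to L(vv^T),\qquad\Gamma^{-6}G_3^X\to L(uu^T).
\end{align*}
Block inversion shows the following. If $G\to G^*$, $s\to\infty$ and $G^*$ is positive definite on $x^\perp$, then $(G+sxx^T)^{-1}G$ tends to the $G^*$-orthogonal projection onto $x^\perp$. Hence the first three factors of $\Phi(X)$ converge, and their limits act by
\begin{align*}
e\mapsto e,\qquad e\mapsto\frac{\cos\phi}{1-t_u\sin^2\phi}\,e',\qquad e'\mapsto\frac{\cos\phi}{1-t_v\sin^2\phi}\,e.
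\end{align*}
The fourth factor tends to $I-t_uuu^T$, which fixes $e$, and all further factors equal $I$. The limit of $\Phi(X)$ therefore has the eigenvalue
\begin{align*}
\frac{\cos^2\phi}{(1-t_u\sin^2\phi)(1-t_v\sin^2\phi)}=1+(2t_u-1)\phi^2+o(\phi^2),
\end{align*}
which exceeds one for small $\phi$. For large $\Gamma$ we obtain an unstable period, contrary to the assumption of Part III. With Lemma \ref{lem:unstable}(i), this proves (b).

\textit{Part V: a rate that is independent of the regressor.}
For $F(R)=\lambda R$ the rate $\rho=\lambda$ is the theorem of \cite{BB}. It also follows from \eqref{eq:energy} and the bounds in Part I.

Conversely, let one $\rho<1$ serve all PE sequences and all $R_0$. Starting on the periodic solution shows that $\Phi(X)$ has spectral radius at most $\rho^{N/2}$ for every regular period of rank $m$. By repetition and continuity, the same holds for every regular period. A regular period with $X^Te=0$ and $e\ne0$ would have $\Phi(X)e=e$, so there is none. Lemma \ref{lem:collinear}(i) gives $\bar R=0$ and $L^*(ee^T)\in\R ee^T$ for every $e$. By (U) the multiplier is a constant $\lambda$, and thus $F(R)=\lambda R$.\hfill$\blacksquare$
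\end{pf}

The schemes with one factor $\lambda_i$ per parameter are entrywise products $F(R)=W\circ R$ with $W_{ii}=\lambda_i$. Vector-type forgetting has $W_{ij}=\sqrt{\lambda_i\lambda_j}$. Multiple forgetting \cite{VSP} has a diagonal $W$. The framework of \cite{FPZ} admits general kernels, such as $W_{ij}=\min(\lambda_i,\lambda_j)$.

\begin{cor}\label{cor:hadamard}
Let $W$ be positive semidefinite, with nonnegative entries and diagonal entries $\lambda_i\in(0,1)$. The law $F(R)=W\circ R$ is convergent in the following two cases and divergent in all others:

(i) all entries of $W$ are equal, except possibly one diagonal entry;

(ii) $m=2$ and $\lambda_1=\lambda_2$.
\end{cor}
\begin{pf}
By the Schur product theorem, $F$ preserves positive definiteness. Its eigenvalues are the numbers $W_{ij}\in[0,1)$, $i\le j$, so it is an affine law. If it is not divergent, it has the form \eqref{eq:form} or is exceptional. In either case $L-\lambda\,\id$ has rank at most one, so at most one of these eigenvalues differs from $\lambda$. If that one is off the diagonal, the range of $L-\lambda\,\id$ is spanned by an indefinite matrix. This excludes \eqref{eq:form} and leaves (ii). Otherwise (i) holds.

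Conversely, in case (i) we have $F(R)=\lambda R+cR_{ii}\epsilon_i\epsilon_i^T$, where $\epsilon_i$ is a coordinate vector and $W\ge0$ forces $c\ge0$. This has the form \eqref{eq:form}. In case (ii) the law is scalar, or exceptional with $\eta\ge0$.\hfill$\blacksquare$
\end{pf}

Thus vector-type forgetting is divergent whenever two factors differ. So is multiple forgetting, which for $m\ge3$ is divergent even with equal factors. No kernel can accommodate three distinct factors. For two parameters with $\lambda_1\ne\lambda_2$, the only convergent choice of the cross factor in $[0,\sqrt{\lambda_1\lambda_2}]$ is $W_{12}=\min(\lambda_1,\lambda_2)$.

\begin{exmp}
For $m=N=2$ one has $\det(I-\Phi(X))=\det[K_0,K_1]\,\det X$. If this number is negative, $\Phi(X)$ has a real eigenvalue greater than one. Take multiple forgetting with $x_0=(1,1)^T$ and $x_1=(a_1,a_2)^T$, $a_i>0$. The matrices $G_0^X$ and $G_1^X$ are diagonal, with entries $\lambda_i(a_i^2+\lambda_i)/(1-\lambda_i^2)$ and $\lambda_i(1+\lambda_ia_i^2)/(1-\lambda_i^2)$. So the determinant has the sign of
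\begin{align*}
(a_2-a_1)(f_2-f_1),\qquad f_i=\frac{a_i(a_i^2+\lambda_i)}{1+\lambda_ia_i^2}.
\end{align*}
For $(\lambda_1,\lambda_2)=(0.5,0.9)$ and $(a_1,a_2)=(3,4)$ we get $f_1=57/11>338/77=f_2$. The estimate therefore diverges when the regressor simply alternates between $(1,1)^T$ and $(3,4)^T$. The unstable eigenvalue is about $1.0005$, so a short simulation would not reveal it.
\end{exmp}

We next ask how far apart the factors of vector-type forgetting may be at a given level of excitation. The answer is of order $\sqrt{\alpha/\beta}$.

\begin{thm}\label{thm:spread}
Consider vector-type forgetting with $T=I$. Put $\lambda=\max_i\lambda_i$ and $\delta=1-(\min_i\lambda_i/\lambda)^{1/2}$.

(a) For every $S$ there is $c=c(\lambda,S)>0$ such that the error converges exponentially along every PE sequence with window $S$ and $\delta\le c\sqrt{\alpha/\beta}$.

(b) There are $S$, $c'$ and $\delta_0>0$, depending only on $\lambda$ and $m$, such that for $0<\delta<\delta_0$ some unstable period is PE with window $S$ and $\delta\le c'\sqrt{\alpha/\beta}$.
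\end{thm}
\begin{pf}
Write $F(R)=DRD$ with $D=\sqrt\lambda\,(I-E)$, where $E$ is diagonal and $0\le E\le\delta I$.

(a) We have $R_k=D^kR_0D^k+\sum_{j<k}D^jH_{k-1-j}D^j$. For large $k$ this gives $R_k\le2\beta(1-\lambda)^{-1}I$. For a unit vector $v$, keep the terms with $j\le S$ and use $|(I-E)^jv-v|\le S\delta$. If $c$ is small, the triangle inequality yields
\begin{align*}
(v^TR_kv)^{1/2}\ge\lambda^{S/2}\big(\sqrt\alpha-S\delta\sqrt{(S+1)\beta}\big)\ge\tfrac12\lambda^{S/2}\sqrt\alpha.
\end{align*}
So the condition number of $R_k$ is eventually at most $8\lambda^{-S}(1-\lambda)^{-1}\beta/\alpha$. The triangle inequality in the norm defined by $R_k$ gives
\begin{align*}
G_k\le\lambda\big(1+\delta\sqrt{\cond R_k}\big)^2R_k.
\end{align*}
For small $c$ the factor is at most $(1+\lambda)/2$. By \eqref{eq:energy}, $\te_k^TR_k\te_k$ then decays exponentially.

(b) Number the parameters so that $E_{11}=0$ and $E_{22}=\delta$. Change coordinates by
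\begin{align*}
U=\begin{bmatrix}1&1\\0&-\delta\end{bmatrix}\oplus I_{m-2}.
\end{align*}
The law becomes $R\mapsto A^TRA$, where $A=UDU^{-1}$ lies within distance $\delta$ of $A_0=\sqrt\lambda\,(I+\epsilon_1\epsilon_2^T)$. The only eigenvalue of $L_0(R)=A_0^TRA_0$ is $\lambda$. The operator $L_0-\lambda\,\id$ maps $\epsilon_1\epsilon_1^T$ and $\epsilon_1\epsilon_2^T+\epsilon_2\epsilon_1^T$ to linearly independent matrices, so its rank is at least two. By Theorem \ref{thm:main}(b), $L_0$ has an unstable period $X'$. By continuity, $X'$ remains unstable for $R\mapsto A^TRA$ if $\delta<\delta_0$. In the original coordinates it becomes $X=U^TX'$, which is PE with $S=N-1$ and
\begin{align*}
\beta/\alpha=\cond(XX^T)\le\cond(U)^2\cond(X'X'^T)=O(\delta^{-2}).
\end{align*}
\hfill$\blacksquare$
\end{pf}

The obstruction is not confined to affine laws. Consider a smooth law that prevents windup by returning the information matrix to a positive definite rest value. Near that value it must discount everything at a single rate, apart from a change of overall scale.

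\begin{thm}\label{thm:nonlinear}
Let a forgetting law $F$ be continuously differentiable near a fixed point $\bar R>0$, and let its derivative $L$ at $\bar R$ have spectral radius less than one. Unless
\begin{align*}
L(Z)=\lambda Z+\tr(CZ)\,\bar R
\end{align*}
for some real $\lambda$ and symmetric $C$, there is a periodic PE sequence along which the error grows exponentially, for every $R_0$ near $\bar R$ and every $\te_0$ outside a proper subspace.
\end{thm}
\begin{pf}
In a suitable norm, $F$ is a contraction on a closed ball $\mathcal B$ of positive definite matrices around $\bar R$. For small $x$, the map $R\mapsto F(R)+xx^T$ sends $\mathcal B$ into its interior. Every period with small columns thus has a unique periodic solution in $\mathcal B$. This solution attracts $\mathcal B$ and, by the implicit function theorem, is continuously differentiable in $X$. The proof of Lemma \ref{lem:unstable} applies unchanged to these periods and to $R_0\in\mathcal B$.

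Assume that none of them is unstable, and fix $e\ne0$. For a word $w$ of small vectors orthogonal to $e$, let $G(w)>0$ be the matrix reached from $\bar R$, as in the proof of Lemma \ref{lem:collinear}. A long run of zeros brings the state arbitrarily close to $\bar R$. The block construction of that proof therefore shows that all $G(w)e$ are collinear. In particular, $F^j(\bar R+\tau xx^T)e$ is a multiple of $\bar Re$ for all $j\ge1$, $x\perp e$ and small $\tau\ge0$. Differentiating at $\tau=0$ gives \eqref{eq:key}. Lemma \ref{lem:algebra} and $\bar R\ne0$ complete the proof.\hfill$\blacksquare$
\end{pf}

\begin{rem}
Arbitrary individual factors are possible outside the scope of Theorems \ref{thm:main} and \ref{thm:nonlinear}. Let $R=ZZ^T$ be the Cholesky factorization and set $F(R)=Z\diag(\lambda_1,\dots,\lambda_m)Z^T$. This agrees with vector-type forgetting on diagonal matrices. It satisfies $(\min_i\lambda_i)R\le F(R)\le(\max_i\lambda_i)R$, so by \eqref{eq:energy} it is convergent with rate $\max_i\lambda_i$, in line with \cite{LB,PPH}. For unequal factors it is not affine, and it has no positive definite fixed point.
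\end{rem}

\section{Conclusion}
For three or more parameters, persistence of excitation guarantees exponential convergence of RLS with an affine forgetting law exactly for the laws \eqref{eq:form}. Every other affine law diverges on some noise-free periodic data, and only scalar forgetting has a rate that is independent of the regressor. In particular, vector-type and multiple forgetting need more than persistence of excitation, while a single parameter can safely be given a longer memory than the rest. The only affine laws that we have not classified as convergent or divergent are the two-parameter exceptional laws with $\eta<0$.

\end{document}
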